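# Probably Approximately Optimal Query Execution on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When predicates are opaque, an optimizer can learn about plan costs only by evaluating them on data. Known guarantees for this setting assume independent selectivities or representative samples. We determine what can be guaranteed without any assumption on the data.

For a query on $n$ tables, we give an algorithm that always returns the exact result. With any prescribed confidence, its cost is at most $(n+\varepsilon)\cdot\mathrm{OPT}+C$. Here OPT is the cost of the best plan on the given database, and $C$ does not depend on the data. The ratio does not depend on the number of plans, which may be bushy and may use semijoins, duplicate elimination and predicate caches. We prove that the ratio $n$ is optimal.

We also prove that merely identifying an $\alpha$-optimal plan can take $\Omega(2^n/\sqrt n)\cdot\mathrm{OPT}$ predicate evaluations, for every $\alpha$. Executing a query almost as cheaply as its best plan is therefore exponentially easier than finding a good plan.

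## 1. Introduction

A cost-based optimizer has to predict the sizes of intermediate results. Statistics do not help it when predicates are evaluated by user code, remote services or crowd workers. For such scenarios, Trummer and Koch [1] proposed probably approximately optimal query optimization (PAO): sample the predicates until some plan is within factor $\alpha$ of the optimum with confidence $\delta$. Their sample bound does not involve the data size, which suggests that optimization becomes negligible on large inputs.

That conclusion rests on a model in which plan cost is a function of one selectivity per predicate. Real data need not fit this model. Predicates are correlated, and a single row that no sample contains can cause most of the work of a plan. Can sampling still find a good plan? If not, can we still run the query at nearly the cost of a good plan? How much must we lose?

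A simple answer is to run all $K$ candidate plans in round-robin fashion, which loses a factor $K$. Sharing subplans still leaves a factor exponential in the number $n$ of tables. To our knowledge, no ratio polynomial in $n$ was known for general join queries on arbitrary data.

We show that the optimal ratio is $n$. Our algorithm works in rounds. A round uses cheap pilot runs to find a plan that is near-optimal *once a bounded number of rows is deleted*. Sampling cannot tell which rows these are. We therefore execute the plan and withdraw every row that causes too much work. This loses the result tuples that need a withdrawn row. In all later rounds, the withdrawn rows are protected: they belong to every sample and are never withdrawn again. A result tuple has only $n$ rows, and each round that loses it protects another one of them. So $n$ rounds suffice, however many plans there are.

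The main technical difficulty is the pilot run. For join trees, we can scale up the cost observed on a sample. With semijoins or duplicate elimination, the right scaling factor depends on alternative derivations that the sample does not show. We prove that expected cost is a uniformly bounded analytic function of the sampling rate, so that it can be extrapolated from small rates. We also show how to remove the effect of influential rows from this extrapolation without identifying them.

Our contributions are the following:

- We give an algorithm with ratio $n+\varepsilon$ on every database, for every finite space of monotone plans (Theorem 1). The ratio drops to $1+\varepsilon$ if no row is influential (Corollary 1).
- We show that no algorithm achieves a ratio below $n$ at all confidence levels, and that the ratio is $\Omega(n)$ at any fixed confidence above $2/3$ (Theorem 2).
- We show that PAO itself, on arbitrary data, can cost exponentially more than executing the query (Theorem 3).

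The upper bound is asymptotic in OPT. Its additive constant is very large, and we make no claim about practical performance.

Section 2 discusses prior work and Section 3 defines the model. Section 4 presents the algorithm, Section 5 analyzes it, and Section 6 proves the lower bounds.

## 2. Related Work

We take the scenario and the form of the guarantee from PAO [1]. There are two differences. First, we do not assume that selectivities determine cost. Second, we bound the total cost of sampling and execution, and we may run several plans. Theorem 3 shows that the first change forces the second. Pilot runs for opaque predicates were used without guarantees by Karanasos et al. [2].

Robust query processing studies the ratio considered here under the name maximum suboptimality [3]. Plan bouquets [4] bound it by the number of plans on a cost contour. SpillBound [5] achieves $D^2+3D$ for $D$ uncertain predicates. Both assume independent selectivities. In return they are deterministic and have no additive term. Our ratio does not depend on the number of predicates.

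SkinnerDB [6] is the closest work in its goal. It tries left-deep join orders on small batches, with timeouts. For large inputs, it derives a ratio that is a low-order polynomial in the query size. The analysis makes simplifying assumptions under which progress on batches is representative of the whole run. We need no such assumptions and cover a larger class of plans. Exact cardinality query optimization [7] certifies an optimal plan by probe executions. Theorem 3 is a lower bound for that task as well.

Unconditional guarantees exist for restricted queries. Examples are the ordering of correlated filters [8], which never enlarge an intermediate result, and acyclic equi-joins [9]. Worst-case optimal joins, including adaptive ones [10], compare with the worst database of a given size and not with the best plan for the actual database.

Several of our tools have earlier sources. Skew is a known obstacle to sampling joins [11], and separating heavy from light elements is standard [12]. Capped runs are used in algorithm configuration [13], where a small fraction of the inputs may be left unfinished; we must finish all of them. Our test for join trees uses the Horvitz–Thompson estimator [14]. Our general test extends the idea behind unseen-species estimators [15, 16, 17] from one projection to arbitrarily nested joins and projections. It uses Blaschke interpolation, a classical tool of optimal recovery [18], and bit vectors similar to the tuple bundles of MCDB [19]. Lemma 4 follows the familiar pattern of fixing a few coordinates until the others look independent [20].

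## 3. Model and Assumptions

A database is a finite set $U$ of rows. A query $q$ is a select-project-join query on $n$ table occurrences, whose predicates are arbitrary deterministic functions of rows. We write $q(X)$ for its result on the sub-database $X\subseteq U$. We use only two properties of $q$. The set $q(X)$ grows with $X$, and every tuple of $q(U)$ lies in $q(S)$ for some set $S$ of at most $n$ rows.

We are given $K$ plans, each of which computes $q$ on every sub-database. A plan works in *steps*, such as reading a tuple, probing an index, examining a pair of tuples or evaluating a predicate.

**Assumption 1 (monotone plans).** There are constants $\ell$ and $w$ such that the following holds for every plan and database. A step $e$ is specified by one of $\ell$ operations and a tuple of at most $w$ rows, its *scope*. It has a cost $c(e)\in[0,1]$ and a family of *witnesses*. Each witness is a set of at most $w$ rows that contains the scope. On $X$, the plan performs exactly the steps that have a witness inside $X$, once each. We call these steps *live in $X$*.

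We write $f_p(X)$ for the total cost of the steps of plan $p$ that are live in $X$, and we drop the index when $p$ is clear. We set $\mathrm{OPT}=\min_p f_p(U)$.

The assumption holds for plans built from selections, hash joins, nested loops, index probes, hash semijoins, unions, duplicate-eliminating projections and predicate caches. A witness consists of the rows used in one derivation of the step's input. The constant $w$ is the number of leaves of the plan, unfolded into a tree. Negation and early termination are not covered.

A plan is a *join tree* if the only witness of each step is its scope. This is the classical space of left-deep or bushy plans, and there $w=n$.

**Assumption 2 (withdrawal).** Rows can be withdrawn while a plan runs on $U$. The engine performs each step at most once, and only if it has a witness among the remaining rows. It reports such a witness. If the run finishes after the set $W$ has been withdrawn, it has performed all steps live in $U\setminus W$, and its output lies between $q(U\setminus W)$ and $q(U)$.

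In a join tree, it suffices to drop tuples that contain a withdrawn row. For the other plans above, run one operator at a time and store with each tuple or hash key the list of its derivations. Before using a tuple, follow first derivations down to the rows. Permanently discard any derivation that reaches a withdrawn row or an exhausted list. This finds a witness whenever one is left. The amortized bookkeeping per step depends on the size of the running plan, but not on $K$.

We charge our algorithm for every step of every run, including pilot runs and aborted runs. We do not charge for bookkeeping, for arithmetic on estimates, or for drawing and indexing the row samples, which does not involve the predicates. Our lower bounds charge only for predicate evaluations.

Plans that eliminate duplicates by attribute value fit the same model, with $U$ the set of values and $n$ the number of query variables.

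An algorithm has *ratio $\alpha$ with confidence $\delta$* if there is a constant $C$ such that, on every database, it returns $q(U)$ at cost at most $\alpha\cdot\mathrm{OPT}+C$ with probability at least $\delta$. The probability refers only to the algorithm's own coins.

## 4. Algorithm

Section 4.1 gives the main function and Section 4.2 describes how it executes a plan. Sections 4.3 and 4.4 give two variants of the sub-function that tests plans.

### 4.1 Main Algorithm

Given $\alpha>n$ and $\delta<1$, we set
$$\varepsilon=\min\Big(1,\frac{\alpha/n-1}{7}\Big),\qquad \gamma=\frac{(1-\delta)\varepsilon^2}{11nK}.$$

The algorithm maintains a set $Z$ of *protected* rows. It uses a randomized function Test$(p,Z,B)$ that compares plan $p$ with a budget $B$.

**Definition 1.** A test is *valid* if there is an integer $h\ge1$ with the following property. For every $z$ there is a $B_0$ such that, for all databases, all plans, all $|Z|\le z$ and all $B\ge B_0$:

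- **(T1)** The test costs at most $\gamma B$.
- **(T2)** If $f(U)\le B$, it accepts with probability at least $1-\gamma$.
- **(T3)** If $f(U\setminus H)>(1+\varepsilon)B$ for every set $H$ of at most $h$ unprotected rows, it accepts with probability at most $\gamma$.

A valid test may accept a very expensive plan, provided that a few rows are to blame. It is important that $h$ does not depend on $z$. We use $z=\lceil 6nwh/\varepsilon\rceil$ and enlarge $B_0$ to at least $2h/\varepsilon$. By Assumption 1, at most
$$D=\ell(z+1)^w$$
steps of a plan have their scope inside $Z$.

```
function PAOExecute(q, U)
    R ← ∅;  Z ← ∅
    for round = 1, ..., n do
        // Raise the budget until an accepted plan finishes
        for B = B0, (1+ε)B0, (1+ε)²B0, ... do
            for each plan p do
                if Test(p, Z, B) accepts then
                    run ← CappedRun(p, Z, θ = εB/(2h), b = (1+2ε)B)
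                    if run finished then leave the two inner loops
        R ← R ∪ run.output
        if run.withdrawn = ∅ then return R
        // Protect the rows that caused too much work
        Z ← Z ∪ run.withdrawn
    // Add result tuples that need only protected rows
    return R ∪ q(Z), computing q(Z) with any plan
```
*Algorithm 1: Interleaved sampling and execution.*

Different rounds use independent randomness. Tests within one round may share their samples.

### 4.2 Capped Execution

CappedRun$(p,Z,\theta,b)$ runs $p$ on $U$ and keeps a *load* for each unprotected row. After a step $e$, it adds $c(e)$ to the load of each unprotected row in the reported witness. It withdraws a row as soon as its load reaches $\theta$. It aborts as soon as the total cost exceeds $b$.

**Lemma 1.** *Let $\theta\ge1$.*

*(a) All loads stay below $2\theta$.*

*(b) For every set $H$ of unprotected rows, the run costs at most $f(U\setminus H)+2\theta|H|$.*

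*(c) A finished run withdraws a set $W$ of at most $wb/\theta$ rows, and $f(U\setminus W)\le b$.*

*Proof.* A load is below $\theta$ before its last increase, which is at most 1. This gives (a). A performed step is either live in $U\setminus H$ or adds its cost to the load of a row in $H$. This gives (b). In a finished run the loads sum to at most $wb$, and all steps live in $U\setminus W$ were performed. This gives (c). ∎

By (b), the run does almost as well as the best small set of deletions, without knowing that set.

### 4.3 Testing Join Trees

Let $U_y$ be the random set that contains $Z$ and each other row independently with probability $y$. Let $u(e)$ be the number of distinct unprotected rows in the scope of $e$.

The test runs $t=\lceil 5\ln(1/\gamma)/\varepsilon\rceil$ pilots on independent samples $U_s$, where $s=\gamma/(4t)$. Each pilot sums $c(e)s^{-u(e)}$ over the steps it performs, and it aborts once this sum exceeds $(1+\varepsilon/4)B$. The test accepts if some pilot finishes.

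### 4.4 Testing General Plans

The general test uses the rate $s=\gamma^2/16$. It also uses rates $s_1,\dots,s_d\in[s/4,s/2]$, real coefficients $a_1,\dots,a_d$ and integers $T_1,\dots,T_L$. These constants are fixed in Section 5.2 and do not depend on the data.

1. Draw $X=U_s$ and an index $i$ uniformly from $\{1,\dots,L\}$.
2. For each $j\le d$, draw $T_i$ subsamples of $X$ independently. Each keeps $Z$ and keeps every other row of $X$ with probability $s_j/s$.
3. Run the plan on $X$. Abort and reject once the cost exceeds $\gamma B/2$.
4. Let $F_j$ be the **minimum** of $f$ over the $T_i$ subsamples drawn for $j$. Accept if $\sum_j a_jF_j\le(1+\varepsilon/2)B$.

The single pilot run provides all values needed in step 4. Each tuple carries one bit per subsample, recording whether it is derivable there. Joins combine these bits by AND, and alternative derivations combine them by OR. The length of this bit vector does not depend on the data.

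The purpose of the minimum is to select a subsample that happens to contain no influential row.

## 5. Formal Analysis

We first prove that both tests are valid. Then we analyze the main algorithm.

### 5.1 The Test for Join Trees

**Lemma 2.** *For join trees, the test of Section 4.3 is valid with $h=\lceil 22\,t\,w^2s^{-w}/(\varepsilon^2\gamma)\rceil$ and $B_0=\max(h,\,2t(D+1)/\gamma)$.*

*Proof.* (T1) A step with $u(e)\ge1$ adds at least $c(e)/s$ to the sum. So a pilot costs at most $2sB+D+1$, and $t$ pilots cost at most $\gamma B$.

(T2) The sum over all steps live in $U_s$ has expectation $f(U)\le B$. By Markov's inequality, a pilot finishes with probability at least $\varepsilon/(4+\varepsilon)\ge\varepsilon/5$. All pilots abort with probability at most $e^{-\varepsilon t/5}\le\gamma$.

(T3) For the analysis only, consider a capped run with $\theta=2wB/h\ge1$ and $b=(1+\varepsilon)B$. If it finished, Lemma 1(c) would contradict the hypothesis of (T3). So it aborts, after performing a set $\mathcal S$ of steps of total cost $\mu$ with $(1+\varepsilon)B<\mu\le3B$.

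Let $Y$ be the sum of $c(e)s^{-u(e)}$ over the steps in $\mathcal S$ that are live in $U_s$. Then $\mathbb E Y=\mu$. Two terms are independent unless their scopes share an unprotected row, and then their covariance is at most $c(e)c(e')s^{-w}$. By Lemma 1(a),
$$\operatorname{Var}Y\le\mu\cdot w\cdot2\theta\cdot s^{-w}\le 12w^2s^{-w}B^2/h .$$
A pilot finishes only if $Y\le(1+\varepsilon/4)B$, which is at least $3\varepsilon B/4$ below the mean. By Chebyshev's inequality, this has probability at most $\gamma/t$. A union bound over the pilots completes the proof. ∎

### 5.2 The General Test

For a finite family $\mathcal F$ of sets, let $P_{\mathcal F}(y)$ be the probability that a sample of rate $y$ contains a member of $\mathcal F$. This is a polynomial in $y$ whose degree can be arbitrarily large. The next lemma extrapolates all these polynomials to $y=1$ with one fixed formula.

**Lemma 3.** *For all $w\ge1$ and $s,\varepsilon\in(0,1]$, there are $s_1,\dots,s_d\in[s/4,s/2]$ and reals $a_1,\dots,a_d$ such that every nonempty family $\mathcal F$ of sets of size at most $w$ satisfies*
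$$\Big|\sum_j a_jP_{\mathcal F}(s_j)-1\Big|\le\varepsilon/8 .$$

*Proof.* Consider the open set
$$\Omega=\{y\in\mathbb C:\ (|y|+|1-y|)^k-|y|^k<1\ \text{ for }k=1,\dots,w\}.$$
It contains the real interval $(0,1]$. We claim that $N=1-P_{\mathcal F}$ satisfies $|N|\le1$ on $\Omega$, for every family of sets of size at most $w$.

We use induction on $|\bigcup\mathcal F|$. If $\mathcal F$ is empty, then $N=1$. If it contains the empty set, then $N=0$. Otherwise, pick $S\in\mathcal F$ of size $k$ and condition on the part $\sigma$ of $S$ that is sampled. This gives the polynomial identity
$$N(y)=\sum_{\sigma\subsetneq S}y^{|\sigma|}(1-y)^{k-|\sigma|}N_\sigma(y).$$
Each $N_\sigma$ belongs to a family on fewer elements, again with sets of size at most $w$. Hence $|N(y)|\le(|y|+|1-y|)^k-|y|^k<1$ on $\Omega$, which proves the claim.

Choose an open rectangle in $\Omega$ that contains $[s/4,1]$. Let $\psi$ map it conformally onto the unit disc, with $\psi(1)=0$. Let $\rho<1$ be the maximum of $|\psi|$ on $[s/4,s/2]$. Choose $d$ with $2\rho^d\le\varepsilon/8$ and distinct points $s_1,\dots,s_d$ in that interval. Put
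$$v_j=\psi(s_j),\qquad \Phi(v)=\prod_{j}\frac{v-v_j}{1-\overline{v_j}\,v},\qquad G=P_{\mathcal F}\circ\psi^{-1}.$$
Then $|G|\le2$ on the disc, and $G(0)=1$ because $\mathcal F$ is nonempty. For $\rho<r<1$, the residue theorem gives
$$\frac1{2\pi \mathrm i}\oint_{|v|=r}\frac{\Phi(0)G(v)}{v\,\Phi(v)}\,dv=1+\sum_j\frac{\Phi(0)}{v_j\Phi'(v_j)}P_{\mathcal F}(s_j).$$
As $r\to1$, the modulus $|\Phi|$ tends to 1 uniformly on the contour. So the right side has modulus at most $2|\Phi(0)|\le2\rho^d$. Taking real parts proves the lemma with $a_j=-\operatorname{Re}\big(\Phi(0)/(v_j\Phi'(v_j))\big)$. ∎

For a set $H$ of unprotected rows, define $g_H(y)=\mathbb E f(U_y\setminus H)$. For each step live in $U\setminus H$, apply Lemma 3 to its witnesses that avoid $H$, with the protected rows removed from them. Summing over the steps gives
$$\Big|\sum_j a_j\,g_H(s_j)-f(U\setminus H)\Big|\le\frac\varepsilon8 f(U\setminus H).\tag{1}$$

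We cannot observe $g_H$, and the cost on a sample need not be concentrated. We therefore relate $g_H$ to low quantiles. Let $m(y,\beta)$ be the least $m$ with $\Pr[f(U_y)\le m]\ge\beta$. Then $\Pr[f(U_y)<m(y,\beta)]<\beta$.

**Lemma 4.** *For all $w\ge1$, $s_0\in(0,1)$ and $\eta>0$, there is a constant $\kappa$ with the following property. For every plan, database and set $Z$, and all $y\in[s_0,1)$ and $\beta\in(0,1)$, some set $H$ of at most $\kappa\ln(1/\beta)$ unprotected rows satisfies*
$$g_H(y)\le(1+\eta)\,m(y,\beta).$$

*Proof.* Put $\zeta=s_0^w\eta/(2+2\eta)$ and choose $k$ with $(1-s_0^w)^k\le\zeta$. Write $m=m(y,\beta)$ and $\pi(H)=\Pr[f(U_y\setminus H)\le m]$.

Start with $H=\emptyset$, so that $\pi(H)\ge\beta$. As long as possible, add to $H$ at most $wk$ unprotected rows that increase $\pi$ by a factor greater than $1+\zeta$. Since $\pi\le1$, the final set has at most $\kappa\ln(1/\beta)$ rows, where $\kappa=wk/\ln(1+\zeta)$.

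Let $\mathcal E$ be the event $f(U_y\setminus H)\le m$. Let $\sigma$ be an event that prescribes which rows of a set $S$ are sampled, where $S$ consists of at most $wk$ unprotected rows. Since $f$ is monotone, $\Pr[\mathcal E\mid\sigma]\le\pi(H\cup S)\le(1+\zeta)\Pr[\mathcal E]$. Equivalently,
$$\Pr[\sigma\mid\mathcal E]\le(1+\zeta)\Pr[\sigma].\tag{2}$$

Fix a step $e$ that is live in $U\setminus H$. We search for a witness of $e$ in $U_y\setminus H$, making at most $k$ attempts. An attempt takes the first witness that avoids $H$ and has no row known to be absent, and inspects its rows. The search succeeds if they are all present. It fails if the candidates or the attempts run out.

Each attempt succeeds with conditional probability at least $s_0^w$. If $e$ is live in $U_y\setminus H$, the candidates never run out. Hence $\Pr[\text{fail}]\le\Pr[e\text{ not live}]+\zeta$. Failure is a disjoint union of events $\sigma$ of the above form, so (2) gives
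$$\Pr[e\text{ not live}\mid\mathcal E]\le\Pr[\text{fail}\mid\mathcal E]\le(1+\zeta)\Pr[\text{fail}]\le\Pr[e\text{ not live}]+2\zeta .$$
We sum over the steps and use $g_H(y)\ge s_0^wf(U\setminus H)$:
$$m\ge\mathbb E[f(U_y\setminus H)\mid\mathcal E]\ge g_H(y)-2\zeta f(U\setminus H)\ge\frac{g_H(y)}{1+\eta}.\qquad∎$$

We can now fix the constants of the general test. Take $s_j$ and $a_j$ from Lemma 3, and put
$$A=1+\sum_j|a_j|,\qquad \xi=\min\Big(\frac{\gamma}{20d},\frac{\varepsilon}{16A}\Big),\qquad\eta=\xi^2,\qquad L=\Big\lceil\frac{4d}{\eta\gamma}\Big\rceil .$$
Take $\kappa$ from Lemma 4 with $s_0=s/4$. Starting from $\beta_1=1/2$, define
$$h_i=\lceil d\kappa\ln(1/\beta_i)\rceil,\qquad T_i=\lceil2^{h_i}/\eta\rceil,\qquad\beta_{i+1}=\min(\beta_i,\ \eta/T_i).$$

**Lemma 5.** *The test of Section 4.4 is valid with $h=h_L$ and $B_0=D/s$.*

*Proof.* The pilot costs at most $\gamma B/2+1\le\gamma B$, which is (T1). For the other two properties, we define the values $F_j$ whether or not the pilot finishes. We show that the following holds except with probability $\gamma/2$:

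$(*)$ *The pilot aborts, or some set $H$ of at most $h$ unprotected rows satisfies*
$$\Big|\sum_j a_jF_j-f(U\setminus H)\Big|\le\frac\varepsilon8\big(f(U\setminus H)+B\big).$$

For each $j$, the sequence $\min(m(s_j,\beta_i),B)$ is nonincreasing in $i$ and lies in $[0,B]$. So it drops by more than $\eta B$ at no more than $1/\eta$ indices. Call $i$ *good* if no such drop occurs from $i$ to $i+1$, for any $j$. The random index is good except with probability $d/(\eta L)\le\gamma/4$. Fix a good $i$ and write $m_j=m(s_j,\beta_{i+1})$. Each subsample drawn for $j$ is distributed as $U_{s_j}$.

*Case 1: some $m_j$ exceeds $B/2$.* If the pilot finishes, then $f(X)\le B/2$, so the first subsample for $j$ has cost below $m_j$. This has probability less than $\beta_{i+1}\le\gamma/4$.

*Case 2: all $m_j$ are at most $B/2$.* Since $i$ is good, $m(s_j,\beta_i)\le m_j+\eta B\le B$. Apply Lemma 4 to each rate $s_j$ with $\beta=\beta_i$, and let $H$ be the union of the resulting sets. Then $|H|\le h_i\le h$. Enlarging $H$ only decreases $g_H$, so
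$$g_H(s_j)\le m_j+2\eta B\quad\text{for all }j.\tag{3}$$

Let $V_j=f(U_{s_j}\setminus H)$. It is distributed as $f(U_{s_j})$ conditioned on the sample avoiding $H$, an event of probability at least $2^{-h_i}$. Therefore $\Pr[V_j<m_j]\le2^{h_i}\beta_{i+1}\le\eta$, and so $\mathbb E(m_j-V_j)^+\le\eta B$. Together with (3), this gives $\mathbb E(V_j-m_j)^+\le3\eta B$. We conclude that
$$g_H(s_j)\ge m_j-\eta B,\qquad\Pr[V_j>m_j+\xi B]\le3\xi .\tag{4}$$

We next bound $F_j$ from both sides. By a union bound, $F_j<m_j$ has probability at most $T_i\beta_{i+1}\le\eta$.

Given $X$, each subsample avoids $H$ independently with probability at least $2^{-h_i}$. So some subsample avoids $H$, except with probability $e^{-1/\eta}\le\eta$. Which subsample is the first to do so depends only on the coins of rows in $H$. Its cost is therefore distributed as $V_j$. By (4), $F_j\le m_j+\xi B$ except with probability $\eta+3\xi$.

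Combining these bounds with (3) and (4), we obtain $|F_j-g_H(s_j)|\le2\xi B$ for all $j$, except with probability $5d\xi\le\gamma/4$. Since $2A\xi\le\varepsilon/8$, inequality (1) now gives $(*)$.

(T2) Suppose $f(U)\le B$. A step whose scope has an unprotected row is live in $X$ with probability at most $s$. So $\mathbb Ef(X)\le sB+D\le2sB$, and the pilot aborts with probability at most $4s/\gamma=\gamma/4$. If it finishes and $(*)$ holds, then $\sum_j a_jF_j\le(1+\varepsilon/4)B$ and the test accepts.

(T3) If the pilot finishes and $(*)$ holds, the hypothesis of (T3) gives
$$\sum_j a_jF_j>(1-\varepsilon/8)(1+\varepsilon)B-\varepsilon B/8>(1+\varepsilon/2)B,$$
and the test rejects. ∎

### 5.3 The Main Algorithm

**Theorem 1.** *Consider a query on $n$ tables and any $K$ plans that satisfy Assumptions 1 and 2. Let $\alpha>n$ and $\delta<1$. On every database, Algorithm 1 terminates and returns $q(U)$. With probability at least $\delta$, its cost is at most*
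$$\alpha\cdot\mathrm{OPT}+C,$$
*where $C$ depends only on $n,K,w,\ell,\alpha$ and $\delta$. For join trees, one can take*
$$C=\ell\cdot\Big(\frac{2nK}{\varepsilon(1-\delta)}\Big)^{O(n^2)}.$$

*Proof.* By Lemma 1(c), a finished run withdraws at most $w(1+2\varepsilon)B/\theta\le6wh/\varepsilon$ rows. So $|Z|\le z$ throughout, and the guarantees of the test apply.

*Termination.* The estimates in both tests are at most a constant multiple of $f_p(U)$. Once $B$ is large enough, every test accepts and every run finishes.

*Correctness.* All returned tuples lie in $q(U)$. Take a tuple of $q(U)$ and a set $S$ of at most $n$ rows that produces it. If the rows withdrawn in some finished run avoid $S$, that run outputs the tuple. Otherwise all $n$ rounds take place, and $S$ meets each of their $n$ withdrawn sets. These sets are disjoint, because protected rows are never withdrawn. Hence $S\subseteq Z$, and the last line of the algorithm outputs the tuple.

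*Cost.* Consider one round, conditioned on the earlier ones. Let $B^*$ be the first budget that is at least OPT. Then $B^*\le B_0+(1+\varepsilon)\mathrm{OPT}$, and the budgets up to $B^*$ sum to at most $2B^*/\varepsilon$.

At budget $B^*$, the test accepts an optimal plan with probability at least $1-\gamma$. The run of that plan finishes, by Lemma 1(b) with $H=\emptyset$. So the round goes beyond $B^*$ with probability at most $\gamma$.

Call the cost of tests and aborted runs at budgets up to $B^*$ the *waste*. Suppose that a plan has $f(U\setminus H)\le(1+\varepsilon)B$ for some set $H$ of at most $h$ unprotected rows. By Lemma 1(b), its run costs at most $(1+\varepsilon)B+2\theta h=b$ and does not abort. Every other plan is accepted with probability at most $\gamma$, by (T3), and an aborted run costs at most $b+1\le4B$.

Each pair of a plan and a budget $B$ thus adds at most $5\gamma B$ to the expected waste, which is at most $10K\gamma B^*/\varepsilon$ in total. By Markov's inequality, the waste exceeds $\varepsilon B^*$ with probability at most $10K\gamma/\varepsilon^2$.

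The round contains one finished run. It therefore costs at most $(1+3\varepsilon)B^*$, except with probability $11K\gamma/\varepsilon^2=(1-\delta)/n$. The final run on $Z$ costs at most $D$. With probability at least $\delta$, the total cost is at most
$$n(1+3\varepsilon)B^*+D\le n(1+7\varepsilon)\,\mathrm{OPT}+4nB_0+D\le\alpha\cdot\mathrm{OPT}+4nB_0+D .$$

For join trees, put $\Lambda=2nK/(\varepsilon(1-\delta))$ and use Lemma 2 with $w=n$. Then $1/\gamma$, $t$ and $1/s$ are $\Lambda^{O(1)}$, while $h$ and $z$ are $\Lambda^{O(n)}$. Hence $D$ and $B_0$ are $\ell\Lambda^{O(n^2)}$. ∎

The factor $n$ is paid only for influential rows. Without them, the algorithm also solves the original PAO problem, whatever the correlations.

**Corollary 1.** *Suppose that, for every plan $p$ and every row, the steps with a witness containing that row cost less than $f_p(U)/(2z)$ in total. Then Algorithm 1 stops after one round. With probability at least $\delta$, both its total cost and the cost of the plan it finishes are at most $(1+7\varepsilon)\mathrm{OPT}+C$.*

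*Proof.* Let the first finished run use plan $p$ and budget $B$, and let it withdraw $W$. Since $|W|\le z$, Lemma 1(c) gives $3B\ge f_p(U\setminus W)\ge f_p(U)/2$. So $\theta\ge\varepsilon f_p(U)/(12h)\ge f_p(U)/(2z)$. No load reaches this value, hence $W=\emptyset$ and the run is a complete execution of $p$. The bound for one round in the proof of Theorem 1 applies. ∎

## 6. Lower Bounds

The following bounds hold for all algorithms that can learn about an opaque predicate only by evaluating it.

Both use *boxes* of $N$ predicate arguments each, with $N$ even. Under the distribution $\Pr_0$, every box contains exactly one satisfying argument, its *needle*. The needles are uniform and independent. The distribution $\Pr_i$ is the same, except that box $i$ is empty. A *probe* is an evaluation on a new argument.

Fix the algorithm's coins. If a transcript $\tau$ contains $k$ probes of box $i$, all of them negative, then
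$$\Pr\nolimits_0[\tau]=(1-k/N)\Pr\nolimits_i[\tau].\tag{5}$$

### 6.1 The Ratio Is Optimal

**Theorem 2.** *For every $n$, there is a query on $n$ tables with the following properties, already for left-deep nested-loop plans.*

*(a) For every $\alpha<n$, there is a $\delta<1$ such that no algorithm has ratio $\alpha$ with confidence $\delta$.*

*(b) Every algorithm with ratio $\alpha$ and confidence $\delta$ has $\alpha\ge(3\delta-2)n/4$.*

*Proof.* Each table has $N$ rows and one opaque unary predicate, and it forms one box. All join predicates are true. A step extends a tuple by one row and tests that row. Under $\Pr_i$ with $i\ge1$, the result is empty, and starting with table $i$ shows that $\mathrm{OPT}\le N$. Under $\Pr_0$, the result is not empty.

Stop the algorithm after at most $T=\alpha N+C$ probes. Let $\mathcal D$ be the event that it has returned the empty result by then. We have $\Pr_i[\mathcal D]\ge\delta$ for $i\ge1$, and $\Pr_0[\mathcal D]\le1-\delta$.

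(a) Choose $\beta\in(0,1)$ with $\alpha<n(1-\beta)$. Put $k=\lfloor(1-\beta)N\rfloor$, and take $N$ so large that $T<nk$. Under $\Pr_0$, the answers are distributed as if each box revealed its needle at an independent, uniformly random probe number in $\{1,\dots,N\}$. With probability at least $\beta^n$, all these numbers exceed $k$. In that case some box receives fewer than $k$ probes, all negative. By (5),
$$\beta^n\le\Pr\nolimits_0[\mathcal D]+\sum_{i=1}^n\Pr\nolimits_i[\neg\mathcal D]\le(n+1)(1-\delta).$$
This fails when $\delta$ is close enough to 1.

(b) Let $\mathcal A_i$ be the event that box $i$ receives at least $N/2$ probes and the first $N/2$ are negative. By (5), $\Pr_i[\mathcal D\wedge\neg\mathcal A_i]\le2\Pr_0[\mathcal D]$, so $\Pr_i[\mathcal A_i]\ge3\delta-2$. Applying (5) to transcripts cut at the $(N/2)$-th probe of box $i$ gives $\Pr_0[\mathcal A_i]\ge(3\delta-2)/2$. At most $2T/N$ of the events $\mathcal A_i$ occur in any run. So $2T/N\ge n(3\delta-2)/2$, and we let $N\to\infty$. ∎

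### 6.2 Finding a Plan Is Exponentially Harder

We now consider all join trees with hash joins, including bushy trees and cross products. A join takes one step per input tuple and one step per pair that satisfies its equality predicates. Opaque predicates are evaluated on these pairs. Theorem 1 applies to this plan space.

**Theorem 3.** *There is an absolute constant $c$ with the following property. For every even $k\ge2$, there is a query on $n=k+4$ tables whose join graph is a tree and which has two opaque binary predicates. For all $\alpha\ge1$ and $\delta>0$, any algorithm that returns an $\alpha$-optimal plan with confidence $\delta$ needs at least*
$$\frac{\delta\binom{k}{k/2}-2}{4c}\cdot\mathrm{OPT}$$
*predicate evaluations on some databases, on which OPT can be arbitrarily large. For fixed $\delta$, this is $\Omega(2^n/\sqrt n)\cdot\mathrm{OPT}$.*

*Proof.* Let $M=\binom{k}{k/2}$, let $r$ be a large even number, and let $N=r^{k/2}$. The tables are as follows.

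- $R_0$ has one *regular* row $x_S$ for each $S\subseteq\{1,\dots,k\}$ of size $k/2$, and one *special* row.
- For $1\le i\le k$, table $R_i$ is equi-joined with $R_0$. One of its rows matches exactly the rows $x_S$ with $i\in S$. Its other $r$ rows match only the special row.
- $Q_0$, $Q_1$ and $Q_2$ each have $N$ regular rows and one special row. The pairs $(R_0,Q_0)$, $(R_0,Q_1)$ and $(Q_1,Q_2)$ are equi-joined on the type, regular or special.

An opaque predicate $\chi$ on $(Q_1,Q_2)$ is always false. An opaque predicate $\varphi$ on $(R_0,Q_0)$ is true on the pair of special rows. The pairs of $x_S$ with the regular rows of $Q_0$ form box $S$ for $\varphi$. One box $S^*$ is empty, and every other box has one needle. Nothing else in the database depends on $S^*$.

*A cheap plan exists.* Start with $R_0$ and join the tables $R_i$ with $i\in S^*$. After $j$ of these joins there are at most $M+r^j$ tuples. At the end there are one regular tuple and $N$ special ones. Next join $Q_0$, $Q_1$ and $Q_2$, in this order. Each of these joins takes $O(N)$ steps, because $\varphi$ removes the regular tuple. Nothing survives $\chi$, and we finish with the remaining tables. For $r$ large in terms of $k$, this shows $\mathrm{OPT}\le cN$ with an absolute constant $c$. Also $\mathrm{OPT}\ge N$, since every plan reads $Q_0$.

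*Every cheap plan reveals $S^*$.* In any plan, consider the lowest join that has both $Q_1$ and $Q_2$ below it. It examines every tuple over its tables that satisfies all applicable predicates other than $\chi$. Let $S$ be the set of indices $i\ge1$ with $R_i$ below this join.

- If $R_0$ is not below the join, there are at least $N^2$ such tuples.
- If $R_0$ is below it and $|S|>k/2$, the special row yields at least $r^{|S|}\ge rN$ such tuples.
- If $R_0$ is below it, $|S|\le k/2$ and $S\ne S^*$, then $S$ has a superset $S'\neq S^*$ of size $k/2$. The row $x_{S'}$, together with its needle if $Q_0$ is below the join, yields $N^2$ such tuples.

Since $N\ge r$, the plan costs at least $rN$ unless $S=S^*$. For $r>c\alpha$, every $\alpha$-optimal plan therefore names $S^*$.

*Naming $S^*$ is expensive.* Suppose that an algorithm names the empty box with probability at least $\delta$ within $T$ probes, and stop it there. Let $\mathcal A_S$ be the event that, before finding a needle in box $S$, it either probes that box $N/2$ times or names $S$. Then $\Pr_S[\mathcal A_S]\ge\delta$. Applying (5) to transcripts cut at the moment when $\mathcal A_S$ occurs gives $\Pr_0[\mathcal A_S]\ge\delta/2$. At most $2T/N+1$ of these $M$ events occur in any run. Hence $T\ge(\delta M-2)N/4$, and $N\ge\mathrm{OPT}/c$ gives the claim. ∎

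## 7. Conclusion

On arbitrary data, finding a near-optimal plan can cost exponentially more than running it. The query can nevertheless be executed within a factor $n+\varepsilon$ of the best monotone plan, up to an additive constant, and the factor $n$ cannot be improved. How small the additive constant can be remains open.
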